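# On the almost sure rate of convergence of nonlinear Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ and $\eta$ be equivalent probability measures. The nonlinear Markov chain Monte Carlo (MCMC) algorithm of Andrieu, Jasra, Doucet and Del Moral imitates an ideal $\pi$-invariant chain, which would propose exact draws from $\eta$, by resampling the past of an auxiliary chain. We determine the rate in its strong law of large numbers. Suppose that the auxiliary chain has a spectral gap, and let $1<p<2$. For every integrable function, the error of the algorithm is almost surely $o(n^{1/p-1})$ if and only if the same is true of the ideal chain. Both statements are equivalent to a moment condition on a single excursion. The kernel used between interactions need only leave $\pi$ invariant, and $\mathrm d\pi/\mathrm d\eta$ may be unbounded. Under the drift conditions of the original strong law, we obtain the optimal rate $o(n^{r-1})$ for $|f|\le V^r$, $1/2<r<1$, from every starting point. For any number of levels with bounded weights, the rate $o(n^{1/p-1})$ holds exactly when $f\in\mathbb L_p(\pi)$.

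## 1. Introduction

An MCMC estimate of an integral $\pi(f)$ is usually computed from a single run $X_0,X_1,\dots$, as
$$S_n^X(f)=\frac1{n+1}\sum_{i=0}^nf(X_i).$$
It is therefore natural to ask how fast the error decreases along that run. For independent draws from $\pi$, the answer is the theorem of Marcinkiewicz and Zygmund [14]: if $1<p<2$, then
$$S_n^X(f)-\pi(f)=o(n^{1/p-1})\quad\text{a.s.}\tag{1.1}$$
holds exactly when $\pi(|f|^p)<\infty$. For a Markov chain with a regeneration structure, such questions reduce to moments of one regeneration block; see [5] for the central limit theorem.

Less is known for samplers that draw proposals from the history of another process, such as the equi-energy sampler [13]. Andrieu, Jasra, Doucet and Del Moral [1] studied the basic algorithm of this kind, now often called interacting tempering. Their Theorem 6.1 assumes geometric drift and minorization conditions on both kernels, with drift function $V$ for the main one. It states that $S_n^X(f)\to\pi(f)$ a.s. when $|f|\le V^r$ and $r<1$. It gives no rate.

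Strong laws under geometric drift were later proved for any number of levels by Fort, Moulines and Priouret [8], and for samplers with energy rings by Schreck, Fort and Moulines [16]. Fluctuations are studied in [3, 9]. In particular, [9] gives a central limit theorem for two tempered levels and continuous $f$ with $|f|\le V^r$, $r<1/2$. Moment bounds for related, uniformly ergodic schemes appear in [6], and rates for the marginal laws in [4]. Almost sure upper bounds for samplers that adapt increasingly rarely are proved in [12], under a contraction assumption. All of these results give sufficient conditions, and none of them characterizes (1.1).

### 1.1. The ideal chain and its interacting approximation

The algorithm of [1] mixes a $\pi$-invariant kernel $K$ with an independence Metropolis step. Ideally this step would propose from a distribution $\eta$. In the algorithm it proposes from the empirical measure of an auxiliary chain with invariant law $\eta$.

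The replacement has a cost: it adds a term to the asymptotic variance [3, 9]. Moreover, an extreme auxiliary state is never forgotten and can be proposed repeatedly. We show that the replacement nevertheless has no effect on the validity of (1.1), provided that the auxiliary chain has a spectral gap. This holds function by function, however slowly the ideal chain mixes.

### 1.2. Motivation and structure of the paper

Interaction is most useful when $K$ mixes badly, so one would like a theory that makes no stability assumption on $K$. We obtain one by cutting the trajectory at the accepted proposals. The pieces are compared with a killed chain whose occupation measure is determined by invariance alone.

Notation is fixed in Section 2 and the algorithm is described in Section 3. Section 4 lists the assumptions, and Section 5 gives the properties of the killed chain. The main results and the steps of their proof are in Section 6. Section 7 makes the criterion explicit in examples, and Section 8 notes what remains open. Proofs are collected in the Appendices.

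## 2. Notation and definitions

### 2.1. Measures and kernels

We work on a measurable space $(E,\mathcal E)$, and all functions are measurable. The measure with density $g$ with respect to $\mu$ is written $g\mu$. Inequalities between measures or kernels are setwise, and $I$ is the identity kernel. For a process $\{Y_n\}$, set $S_n^Y=(n+1)^{-1}\sum_{i=0}^n\delta_{Y_i}$. For $f\in\mathbb L_1(\pi)$, set $\bar f=f-\pi(f)$. For $V\ge1$, let $|f|_V=\sup|f|/V$ and $\mathscr L_V=\{f:|f|_V<\infty\}$.

Functions are real-valued unless they are said to take values in a separable Hilbert space $\mathbb H$, whose norm is also written $|\cdot|$.

### 2.2. Miscellaneous

The letter $M$ stands for finite constants that may differ between occurrences. A *decreasing sequence* is a sequence of functions $\phi_0\ge\phi_1\ge\cdots$ from $E$ to $[0,\infty]$. When a formula defines $\phi_k$ only for $k\geq1$, we put $\phi_0=\phi_1$.

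Throughout, $1<p<2$ and $\Psi(s)=s\wedge s^2$. Splitting the sums at $k=s^p$ and $k=s$, respectively, gives
$$\sum_{k\ge1}\Psi(s/k^{1/p})\le Ms^p,\qquad\sum_{k\ge1}\{1\wedge (s/k)\}^2\le3s\qquad(s\ge0).\tag{2.1}$$

## 3. Nonlinear MCMC

### 3.1. The nonlinear kernel

Let $\pi$ and $\eta$ be probability measures with $\pi=w\eta$, where $0<w<\infty$. Let $K$ and $P$ be Markov kernels with $\pi K=\pi$ and $\eta P=\eta$, and fix $\epsilon\in(0,1)$. For a probability measure $\mu$ and a function $\kappa:E\to[0,1]$, define
$$\alpha(x,y)=1\wedge\frac{w(y)}{w(x)},\qquad A_\mu(x,\mathrm dy)=\alpha(x,y)\mu(\mathrm dy),\qquad a_\mu=A_\mu1,$$
$$R_\kappa=(1-\epsilon)K+\epsilon(1-\kappa)I.$$
The nonlinear kernel of [1, Section 3.3] is
$$K_\mu=R_{a_\mu}+\epsilon A_\mu.$$
Write $A=A_\eta$ and $a=a_\eta$. The measure $\pi(\mathrm dx)A(x,\mathrm dy)$ is symmetric, so $\pi K_\eta=\pi$.

We shall make constant use of
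$$u=1\wedge w,\qquad v=1\wedge\frac1w,\qquad h=\frac1u,\qquad\nu=u\eta=v\pi.$$
One checks directly that $\pi(h)=\eta(1\vee w)\le2$, that $\eta(u)v\le a\le v$, and that
$$v(x)u(y)\le\alpha(x,y)\le v(x)\{1\vee w(y)\},\qquad\alpha(x,y)\le u(y)\{h(x)\wedge h(y)\}.\tag{3.1}$$

### 3.2. Algorithm

0. Choose $(X_0,Y_0)$.
1. Given the past up to time $n$, draw independently $Y_{n+1}\sim P(Y_n,\cdot)$ and $X_{n+1}\sim K_{S_n^Y}(X_n,\cdot)$.
2. Increase $n$ by one and repeat step 1.

The *ideal chain* $\{Z_n\}$ is a Markov chain with kernel $K_\eta$.

### 3.3. Excursions

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. Define a path $\{\zeta_j\}$ by drawing $\zeta_{j+1}\sim K(\zeta_j,\cdot)$ if $U_j>\epsilon$, and setting $\zeta_{j+1}=\zeta_j$ otherwise. Write $\mathbf P_z$ and $\mathbf E_z$ when $\zeta_0=z$, and $\mathbf P_\xi=\int\mathbf P_z\,\xi(\mathrm dz)$ for a finite measure $\xi$. For $\kappa:E\to(0,1]$, let
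$$\tau_\kappa=\inf\{j\ge1:U_{j-1}\le\epsilon\kappa(\zeta_{j-1})\},\qquad\Xi_\kappa(f)=\sup_{j\le\tau_\kappa}\Big|\sum_{i<j}\bar f(\zeta_i)\Big|.$$
The path killed at $\tau_\kappa$ has kernel $R_\kappa$. Its potential kernel is $G_\kappa=\sum_{j\ge0}R_\kappa^j$. Since $\zeta_{\tau_\kappa}=\zeta_{\tau_\kappa-1}$, the law of its final position is given by the kernel $H_\kappa g=G_\kappa(\epsilon\kappa g)$.

The choice $\kappa=a$ describes the ideal chain between two accepted proposals. Our criterion is
$$\mathbf E_\nu[\Xi_v(f)^p]<\infty.\tag{C$_p$}$$
By Proposition 5.1 below, $v$ can be replaced by $a$ in this condition.

## 4. Assumptions

### 4.1. Assumptions

**(A1)** *Spectral gap of $P$.* For some $m\ge1$, the operator $g\mapsto P^mg-\eta(g)$ has norm less than one on $\mathbb L_2(\eta)$.

**(A2)** *Initial laws.* The laws of $X_0$, $Y_0$ and $Z_0$ are each absolutely continuous with respect to $\pi$.

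The next assumption is used only in Theorem 6.2, where it replaces (A1) and (A2).

**(A3)** *Drift conditions.*

(i) There are $V:E\to[1,\infty)$, $\lambda\in(0,1)$ and $b<\infty$ with $KV\le\lambda V+b$. For every $d$, the measures $K(x,\cdot)$ with $V(x)\le d$ dominate a common nonzero measure.

(ii) There are $W:E\to[1,\infty)$ and $\rho<1$ such that $\eta(W)<\infty$, $V\in\mathscr L_W$, and $|P^kg-\eta(g)|_W\le M\rho^k|g|_W$ for all $k$ and $g\in\mathscr L_W$.

### 4.2. Discussion of the assumptions

Assumptions (A1) and (A2) place no restriction on $K$ or $w$. Condition (A1) holds for uniformly ergodic kernels, and for reversible geometrically ergodic ones [15]. It therefore covers the random walk Metropolis auxiliary chains of [1, Section 7].

By Fubini's theorem, a conclusion proved under (A2) holds from $\pi\otimes\eta$-almost every starting point. It need not hold from all of them. Indeed, adjoin null points $z_1,z_2,\dots$ with $K(z_j,\cdot)=\delta_{z_{j+1}}$ and $w(z_j)=2^j$. The acceptance probability at $z_j$ is at most $2^{-j}\sup_kS_k^Y(w)$. Hence a run started at $z_1$ stays among these points forever with positive probability.

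Condition (A3) is implied by the hypotheses of [1, Theorem 6.1]. No topology on $E$ is needed.

## 5. Common properties of the killed kernels

The acceptance rate of the algorithm changes with time, so we need to compare different killing rates. The first statement below is a form of Kac's formula.

**Proposition 5.1.** *Let $\kappa:E\to(0,1]$.*

1. *We have $\tau_\kappa<\infty$ $\mathbf P_\pi$-a.s., $\epsilon(\kappa\pi)G_\kappa=\pi$, and $(\kappa\pi)H_\kappa=\kappa\pi$.*
2. *For $g\ge0$, $\ \mathbf E_{\kappa\pi}\big[\big(\sum_{j<\tau_\kappa}\epsilon(\kappa g)(\zeta_j)\big)^p\big]\le p^p\,\pi(\kappa g^p)$.*
3. *Suppose that $\kappa/v$ is bounded above and away from zero, and let $f\in\mathbb L_1(\pi;\mathbb H)$. Then $\mathbf E_\nu[\Xi_\kappa(f)^p]<\infty$ if and only if $(\mathrm C_p)$ holds.*

Condition $(\mathrm C_p)$ is enough to solve the Poisson equation of the ideal chain.

**Proposition 5.2.** *Let $f\in\mathbb L_1(\pi;\mathbb H)$ satisfy $(\mathrm C_p)$. There is $F\in\mathbb L_p(\nu;\mathbb H)$ such that $q=\bar f+\epsilon AF$ is $\pi$-integrable and $F=G_aq$ $\pi$-a.e. In particular, $F-K_\eta F=\bar f$ $\pi$-a.e.*

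The proof uses a Doeblin condition for the accepted states. For the independence sampler itself, this observation is due to Deligiannidis and Lee [7].

## 6. Laws of large numbers

### 6.1. Main results

**Theorem 6.1.** *Assume* (A1) *and* (A2), *and let $f\in\mathbb L_1(\pi)$. Then $S_n^X(f)\to\pi(f)$ a.s. For $1<p<2$, almost surely,*
$$\limsup_{n\to\infty}n^{1-1/p}|S_n^X(f)-\pi(f)|=\limsup_{n\to\infty}n^{1-1/p}|S_n^Z(f)-\pi(f)|=\begin{cases}0&\text{if }(\mathrm C_p)\text{ holds},\\ \infty&\text{otherwise}.\end{cases}$$

The second result strengthens [1, Theorem 6.1] without adding a hypothesis.

**Theorem 6.2.** *Assume* (A3), *and let $r\in(1/2,1)$ and $f\in\mathscr L_{V^r}$. For every starting point $(x,y)\in E\times E$,*
$$S_n^X(f)-\pi(f)=o(n^{r-1})\quad\text{a.s.}$$
*Under these assumptions, the exponent $r-1$ cannot be lowered.*

The third concerns a ladder of processes. Let $\pi_0=\eta,\pi_1,\dots,\pi_L$ be probability measures, and put $X^{(0)}=Y$. For $l\geq1$, generate $X^{(l)}$ from $X^{(l-1)}$ as $X$ is generated from $Y$, using any $\pi_l$-invariant kernel and any $\epsilon_l\in(0,1)$.

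**Theorem 6.3.** *Assume* (A1). *Suppose that each weight $\mathrm d\pi_l/\mathrm d\pi_{l-1}$ is positive and bounded, and that the initial states are independent, with laws absolutely continuous with respect to $\eta$. For $1\le l\le L$, $f\in\mathbb L_1(\pi_l)$ and $1<p<2$, almost surely,*
$$\limsup_{n\to\infty}n^{1-1/p}\big|S_n^{X^{(l)}}(f)-\pi_l(f)\big|=\begin{cases}0&\text{if }\pi_l(|f|^p)<\infty,\\ \infty&\text{otherwise}.\end{cases}$$

The weights are bounded whenever the ladder is obtained by tempering a bounded density, as in [8].

### 6.2. Strategy of the proof

We first isolate what is needed from the auxiliary process. Consider the following properties of a process $\{Y_n\}$, which need not be Markov.

- **(R1)** For each $g\in\mathbb L_1(\eta)$, $S_n^Y(g)\to\eta(g)$ a.s.
- **(R2)** For each decreasing sequence with $\sum_k\eta(\phi_k)<\infty$, we have $\sum_k\phi_k(Y_k)<\infty$ a.s.
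- **(R3)** For each $[0,1]$-valued decreasing sequence with $\sum_k\eta(\phi_k)=\infty$, we have $\sum_k\phi_k(Y_k)=\infty$ a.s.

Call the process *$\eta$-regular* if (R1) and (R2) hold. The algorithm and the ideal chain are treated together in the following setting.

**(S)** Either $\mu_k=S_k^Y$ for an $\eta$-regular process $Y$, or $\mu_k=\eta$ for all $k$. Given $X_0$ and the whole sequence $\{\mu_k\}$, the process $\{X_k\}$ is Markov with successive kernels $K_{\mu_k}$. The law of $X_0$ is absolutely continuous with respect to $\pi$.

Write $A_k=A_{\mu_k}$ and $a_k=a_{\mu_k}$. As in [1, 2], we use the Poisson equation and martingales. As in [9], the effect of the auxiliary process is expressed through $K_{\mu_k}-K_\eta$. Here, however, one-step martingale increments are not controlled by $(\mathrm C_p)$, so we work with whole excursions.

### 6.3. Stability

The following result takes the place of a drift condition.

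**Proposition 6.4.** *Under* (S), *the process $\{X_n\}$ is $\pi$-regular.*

### 6.4. Expansion of the error

**Proposition 6.5.** *Assume* (S). *Let $f\in\mathbb L_1(\pi;\mathbb H)$ satisfy $(\mathrm C_p)$, and let $F$ be as in Proposition 5.2. Almost surely,*
$$\sum_{k<n}\bar f(X_k)=\epsilon\sum_{k<n}\big[(A_k-A)F-(a_k-a)F\big](X_k)+o(n^{1/p}).\tag{6.1}$$

For the ideal chain, the sum on the right vanishes. For the algorithm, it is controlled by
$$D_k(g)=\sup_{t\ge0}\big|(\mu_k-\eta)(g\mathbb I_{\{w>t\}})\big|.$$
Rates for weighted empirical distribution functions are studied in [17]. We need the following version, which loses nothing in the moment condition.

**Proposition 6.6.** *Let $Y$ be stationary with marginal $\eta$, and let $\mu_k=S_k^Y$. Let $\Lambda:E\to[1,\infty)$ belong to $\mathbb L_p(\eta)$, and set $B_j=\{2^j\le\Lambda^p<2^{j+1}\}$. Suppose that*
$$\operatorname{Var}\Big(\sum_{i<m}\varphi(Y_i)\Big)\le Mm\,\eta(\varphi)\quad\text{for all }m\ge1,\ j\ge0\text{ and }0\le\varphi\le\mathbb I_{B_j}.\tag{6.2}$$
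*Then $D_n(g)=o(n^{1/p-1})$ a.s. for every $g\in\mathscr L_\Lambda$.*

### 6.5. Necessity of the moment condition

**Proposition 6.7.** *Assume* (S), *and also* (R3) *if $\mu_k=S_k^Y$. If $f\in\mathbb L_1(\pi)$ violates $(\mathrm C_p)$, then $\limsup_n n^{-1/p}|\sum_{k<n}\bar f(X_k)|=\infty$ a.s. Moreover, if $w$ is bounded, then $\{X_n\}$ satisfies* (R3) *with respect to $\pi$.*

## 7. Examples

### 7.1. A condition that does not involve $K$

**Proposition 7.1.** *Let $f\in\mathbb L_1(\pi)$. Condition $(\mathrm C_p)$ holds for every $\pi$-invariant kernel $K$ if and only if*
$$\bar f\in\mathbb L_p(\pi)\quad\text{and}\quad w\bar f\in\mathbb L_p(\eta).$$

These are the conditions for (1.1) under independent sampling from $\pi$ and under self-normalized importance sampling from $\eta$, respectively. Thus, under (A1) and (A2), the algorithm attains every rate (1.1) that both of those methods attain, whatever $K$ is. The analogous conditions with $p=2$ characterize finite asymptotic variance for the independence sampler [7].

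### 7.2. A slowly mixing kernel

Let $s:E\to(0,1]$, and consider
$$K(x,\cdot)=s(x)\frac{s\pi}{\pi(s)}+\{1-s(x)\}\delta_x.\tag{7.1}$$
This kernel is $\pi$-invariant, and it stays for a long time wherever $s$ is small.

**Proposition 7.2.** *For the kernel* (7.1), *$(\mathrm C_p)$ holds if and only if $\pi\big(|\bar f|^p(s+v)^{1-p}\big)<\infty$.*

For instance, take $E=[1,\infty)$ and
$$\pi(\mathrm dx)\propto x^{-1-\gamma}\mathrm dx,\qquad w(x)\propto x^\beta,\qquad s(x)=x^{-\sigma},\qquad f(x)=x^t,$$
where $\beta,\sigma\ge0$ and $0<t<\gamma$. Under (A1) and (A2), and for $1<p<2$, (1.1) holds exactly when
$$p<\frac{\gamma+(\beta\wedge\sigma)}{t+(\beta\wedge\sigma)}.$$
The exponent is set by whichever of the two moves leaves the tail faster.

## 8. Summary

We have characterized the almost sure rates $o(n^{1/p-1})$, $1<p<2$, for the algorithm of [1], and shown that they coincide with those of its ideal chain.

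Three questions are not settled here. The first is the endpoint $p=2$, where a law of the iterated logarithm should replace (1.1). The second is how far (A1) can be weakened in Theorem 6.1. The expansion (6.1) requires only regularity of $Y$, and may be useful for this. The third is the extension of Theorem 6.3 to unbounded weights.

## Appendix A: Common properties of the killed kernels

**Proof of Proposition 5.1.** *Part 1.* Since $\pi R_\kappa=\pi-\epsilon\kappa\pi$, we have
$$\epsilon(\kappa\pi)\sum_{j<n}R_\kappa^j=\pi-\pi R_\kappa^n.$$
Hence $\epsilon\mathbf E_{\kappa\pi}[\tau_\kappa]\le1$. As $\kappa>0$, it follows that $\tau_\kappa<\infty$ $\mathbf P_\pi$-a.s. The mass of $\pi R_\kappa^n$ is $\mathbf P_\pi(\tau_\kappa>n)$, which therefore tends to zero. This gives the formula for $G_\kappa$, and the one for $H_\kappa$ follows.

*Part 2.* Let $\mathcal H_j=\sigma(\zeta_0,\dots,\zeta_j,U_0,\dots,U_{j-1})$ and $z_j=g(\zeta_j)\mathbb I_{\{\tau_\kappa=j+1\}}$. Then
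$$\sum_jz_j=g(\zeta_{\tau_\kappa}),\qquad\mathbf E[z_j\mid\mathcal H_j]=\epsilon(\kappa g)(\zeta_j)\mathbb I_{\{j<\tau_\kappa\}}.$$
The dual form of Doob's maximal inequality states that $\|\sum_j\mathbf E[z_j\mid\mathcal H_j]\|_p\le p\|\sum_jz_j\|_p$ for nonnegative $z_j$. Apply it under $\mathbf P_{\kappa\pi}$ and use part 1.

*Part 3.* By comparing both $\kappa$ and $v$ with $\kappa\vee v$, we reduce to two rates, each comparable to $v$, with $c\kappa'\le\kappa\le\kappa'$ and $c\in(0,1)$. Clearly $\Xi_{\kappa'}(f)\le\Xi_\kappa(f)$.

For the converse, work under $\mathbf P_{\kappa'\pi}$, which is comparable to $\mathbf P_\nu$. Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the times $j$ with $U_{j-1}\le\epsilon\kappa'(\zeta_{j-1})$. By part 1 and the strong Markov property, the blocks of the path between these times all have the same law.

The ratios $U_{\sigma_l-1}/\{\epsilon\kappa'(\zeta_{\sigma_l-1})\}$ are independent uniform variables, independent of the path and of the times $\sigma_l$. Let $N$ be the first $l$ for which the ratio is at most $c$. Then $\tau_\kappa\le\sigma_N$, and Minkowski's inequality gives
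$$\|\Xi_\kappa(f)\|_p\le\sum_{l\ge1}(1-c)^{(l-1)/p}\,\|\Xi_{\kappa'}(f)\|_p.\qquad\square$$

**Proof of Proposition 5.2.** The measures $a\pi$ and $\nu$ are comparable. Let $\mathbb L_p^0$ be the space of functions in $\mathbb L_p(a\pi;\mathbb H)$ with zero integral. By Proposition 5.1(3) and Jensen's inequality, $G_a\bar f\in\mathbb L_p(a\pi;\mathbb H)$. Its integral is $\pi(\bar f)/\epsilon=0$.

The Markov kernel $\bar A=A/a$ preserves $a\pi$. By (3.1) and $a\le v$, it satisfies $\bar A(x,\cdot)\ge\nu\ge a\pi$. The nonnegative kernel $\bar A(x,\cdot)-a\pi$ has mass $1-\pi(a)$, and it maps $a\pi$ to $\{1-\pi(a)\}a\pi$. Hence $\bar A$ has norm at most $1-\pi(a)$ on $\mathbb L_p^0$.

By Proposition 5.1(1), $H_a$ is a contraction of $\mathbb L_p^0$. Therefore
$$F=\sum_{j\ge0}(H_a\bar A)^jG_a\bar f$$
converges in $\mathbb L_p^0$, and $F=G_a\bar f+H_a\bar AF=G_aq$ a.e. Also $\pi(A|F|)=\pi(a|F|)<\infty$, so $q$ is integrable. Finally, $F-R_aF=q$ is the Poisson equation. $\square$

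## Appendix B: Proof of the main result

We use the following bound. Let $\beta$ be continuous on $(0,\infty)$, with finite total variation $\mathrm{TV}(\beta)$. Writing $\beta(s)=\beta(0+)+\int\mathbb I_{\{s>t\}}\,\mathrm d\beta(t)$ shows that
$$|(\mu_k-\eta)(g\,\beta(w))|\le\{|\beta(0+)|+\mathrm{TV}(\beta)\}D_k(g).\tag{B.1}$$
In particular, the choice $\beta(s)=1\wedge\{s/w(x)\}$ gives
$$|(K_{\mu_k}-K_\eta)g|\le D_k(g)+|g|D_k(1).\tag{B.2}$$

**Proof of Theorem 6.1.** By (A2), almost sure properties of $Y$ may be checked with $Y_0\sim\eta$. Then (R1) is Birkhoff's theorem, and (R2) follows by taking expectations.

By (A1), the norms of $P^k-\eta$ on $\mathbb L_2(\eta)$ are summable. For functions $0\le\varphi_k\le1$, this gives
$$\operatorname{Var}\Big(\sum_{k<n}\varphi_k(Y_k)\Big)\le M\sum_{k<n}\eta(\varphi_k).$$
Thus (6.2) holds for every $\Lambda$, and (R3) follows from Chebyshev's inequality.

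Proposition 6.4 now gives the strong law. Proposition 6.7 gives the result for both processes when $(\mathrm C_p)$ fails. When $(\mathrm C_p)$ holds, (6.1) gives the result for $Z$. It remains to bound the sum on the right of (6.1) for $X$.

The function $s\mapsto[1\wedge\{s/w(x)\}]/(1\wedge s)$ is monotone, with values in $[0,h(x)]$. The function $s\mapsto[1\wedge\{s/w(x)\}](1\vee s)^{-1/p}$ increases from $0$ to $v(x)^{1/p}$ and is nonincreasing afterwards. By (B.1),
$$|(A_k-A)F|\le2h\,D_k(uF),\qquad|(a_k-a)F|\le2v^{1/p}|F|\,D_k\big((1\vee w)^{1/p}\big).$$
Both $uF$ and $(1\vee w)^{1/p}$ belong to $\mathbb L_p(\eta)$. By Proposition 6.6, both factors $D_k$ are $o(k^{1/p-1})$.

Furthermore, $\pi(h)\le2$ and $\pi(v^{1/p}|F|)\le\nu(|F|^p)^{1/p}$. By Proposition 6.4, the averages of $h$ and $v^{1/p}|F|$ along $X$ are bounded. Lemma C.2 completes the proof. $\square$

### B.1. The excursions of the algorithm

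In the rest of this appendix we assume (S). For a decreasing sequence, put $\tilde\phi_i=\sum_{k\ge i}\phi_k/(k+1)$. This is again a decreasing sequence, and
$$\sum_kS_k^Y(\phi_k)=\sum_i\tilde\phi_i(Y_i),\qquad\sum_i\tilde\phi_i=\sum_k\phi_k,\qquad\tilde\phi_i\ge\tfrac12\phi_{2i}.\tag{B.3}$$
So (R2) and (R3) imply the same statements with $\mu_k(\phi_k)$ in place of $\phi_k(Y_k)$. For $\mu_k=\eta$, those statements are trivial. In both cases $(k+1)\mu_k$ increases with $k$, so
$$\tfrac12\mu_{2^j}\le\mu_k\le2\mu_{2^{j+1}}\qquad(2^j\le k<2^{j+1}).\tag{B.4}$$

Let $N$ be $\pi$-null. Applying (R2) to $\phi_k=\infty\cdot\mathbb I_N$ shows that $\mu_k(N)=0$ a.s. Also $K(\cdot,N)=0$ $\pi$-a.e. By induction, the law of every $X_k$ is absolutely continuous with respect to $\pi$. We may therefore use $\pi$-a.e. identities along the trajectory.

Put
$$\kappa_-=\tfrac12\eta(u)v,\qquad\kappa_+=1\wedge3v,\qquad R=R_{\kappa_-},\qquad G=G_{\kappa_-}.$$
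By Proposition 5.1(1), $\nu G$ is a constant multiple of $\pi$. In particular $\nu(Gh)<\infty$, so we can fix $d$ with $\nu(\mathbb I_{\{h>d\}}Gh)<1/2$. By (3.1),
$$A_kGh\le d\,\mu_k(uGh)+h\,\mu_k(u\mathbb I_{\{h>d\}}Gh).$$
By (R1) and (3.1), there is thus an a.s. finite $k_0$, determined by $\{\mu_k\}$, such that
$$\kappa_-\le a_k\le\kappa_+,\qquad A_kGh\le M+h/2\qquad(k\ge k_0).\tag{B.5}$$

Realize the transition from $X_k$ with a uniform variable $U_k$ as follows.

- If $U_k>\epsilon$, move according to $K$.
- If $\epsilon a_k(X_k)<U_k\le\epsilon$, stay at $X_k$.
- If $U_k\le\epsilon a_k(X_k)$, draw $X_{k+1}$ from $A_k(X_k,\cdot)/a_k(X_k)$.

Let $J_{k+1}$ be the indicator of the last case. Let $\mathcal F_k$ be generated by the whole sequence $\{\mu_l\}$, by $X_0,\dots,X_k$ and by $U_0,\dots,U_{k-1}$. Then
$$\mathbb E[J_{k+1}g(X_{k+1})\mid\mathcal F_k]=\epsilon A_kg(X_k).\tag{B.6}$$

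Let $T_0=k_0$, and let $T_1<T_2<\cdots$ be the times $k>k_0$ with $J_k=1$. Given $\mathcal F_{T_i}$, the excursion $(X_k)_{T_i\le k<T_{i+1}}$ has the law of $(\zeta_j)_{j<\sigma}$ under $\mathbf P_{X_{T_i}}$, where
$$\sigma=\inf\{j\ge1:U_{j-1}\le\epsilon a_{T_i+j-1}(\zeta_{j-1})\},\qquad\tau_{\kappa_+}\le\sigma\le\tau_{\kappa_-}.\tag{B.7}$$
In particular, all the $T_i$ are a.s. finite.

**Lemma B.1.** *If $\{\phi_k\}$ is a decreasing sequence with $\sum_k\nu(\phi_k)<\infty$, then, almost surely,*
$$\sum_kA_k\phi_{k+1}(X_k)<\infty,\qquad\sum_i\phi_{T_i}(X_{T_i})<\infty.$$

*Proof.* For $k\ge k_0$ we have $K_{\mu_k}\le R+A_k$. Since $RGh+h=Gh$, (B.5) gives $K_{\mu_k}Gh+h/2\le Gh+M$. Hence
$$\sum_{k_0\le k<n}\mathbb E[h(X_k)\mid\mathcal F_{k_0}]\le2Gh(X_{k_0})+Mn.$$
By (3.1), $A_k\phi_{k+1}\le h\,\mu_k(u\phi_k)$. Using (B.4) twice, we get for all large $j$
$$\sum_{2^j\le k<2^{j+1}}\mathbb E[A_k\phi_{k+1}(X_k)\mid\mathcal F_{k_0}]\le M2^j\mu_{2^{j+1}}(u\phi_{2^j})\le M\sum_{2^{j+1}\le l<2^{j+2}}\mu_l(u\phi_{\lfloor l/4\rfloor}).$$
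Since $\sum_l\eta(u\phi_{\lfloor l/4\rfloor})=4\sum_k\nu(\phi_k)$, the right side is a.s. summable in $j$, by (R2) and (B.3). The finitely many omitted terms are a.s. finite. This proves the first claim. The second follows from (B.6) and the conditional Borel–Cantelli lemma, recalled in Appendix C. $\square$

### B.2. Proofs of the propositions

**Proof of Proposition 6.4.** *Step 1: property* (R2). Let $\{\phi_k\}$ be a decreasing sequence with $\sum_k\pi(\phi_k)<\infty$. By (B.7), the sum $\sum_{T_i\le k<T_{i+1}}\phi_k(X_k)$ has conditional mean at most $G\phi_{T_i}(X_{T_i})$ given $\mathcal F_{T_i}$. Since $\sum_k\nu(G\phi_k)<\infty$, these means are summable by Lemma B.1. Conditional Borel–Cantelli gives (R2).

*Step 2: an upper bound.* Let $g\ge0$ be $\pi$-integrable, and define
$$\xi=\sum_{j<\tau_{\kappa_-}}g(\zeta_j),\qquad\xi_i=\sum_{T_i\le k<T_{i+1}}g(X_k),$$
$$g_k(z)=\mathbf E_z[\xi\wedge k],\qquad\phi_k(z)=\mathbf E_z[\{1\wedge(\xi/k)\}^2].$$
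By (2.1), $\sum_{k\geq1}\nu(\phi_k)\le3\nu(Gg)<\infty$, so Lemma B.1 applies. By (B.7), we can then use Lemma C.1 for the variables $\xi_i\wedge T_i$, normalized by $T_i$. It gives $\xi_i\wedge T_i=o(T_i)$, so the truncation is eventually inactive. It follows that
$$\xi_m=o(T_m),\qquad\sum_{i=1}^m\xi_i\le\sum_{i=1}^mg_{T_i}(X_{T_i})+o(T_m).$$
The case $g=1$ shows that
$$T_{i+1}/T_i\to1\quad\text{a.s.}\tag{B.8}$$

Next, $(g_k/k)^2\le\phi_k$ and $g_k\le Gg$. Apply Lemma C.1 to $J_kg_k(X_k)$, normalized by $k$, using (B.6) and Lemma B.1. Together with the previous bound for $T_m\le n<T_{m+1}$, this yields
$$\sum_{k\le n}g(X_k)\le\sum_{k<n}A_kGg(X_k)+o(n).\tag{B.9}$$

Take $g=h$ in (B.9). By (B.5), the right side is at most $Mn+\frac12\sum_{k<n}h(X_k)+o(n)$. Hence $\limsup_nS_n^X(h)\le M$. For general $g$, insert $A_kGg\le h\,\mu_k(uGg)$ in (B.9). We obtain
$$\limsup_nS_n^X(g)\le M\pi(g)\quad\text{a.s.},\tag{B.10}$$
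with $M$ independent of $g$.

*Step 3: property* (R1). Let $g$ be bounded. The martingale strong law gives $\sum_{k<n}(g-K_{\mu_k}g)(X_k)=o(n)$. The usual Glivenko–Cantelli argument, which uses (R1) for countably many functions, gives $D_k(g)+D_k(1)\to0$. By (B.2), $S_n^X(g-K_\eta g)\to0$ a.s.

We have $K_\eta(x,\cdot)\ge\epsilon v(x)\nu$, and $\nu$ is equivalent to $\pi$. So $\pi$ is ergodic for $K_\eta$. By the mean ergodic theorem, the functions $g-K_\eta g$ with $g$ bounded are dense among the centered functions of $\mathbb L_1(\pi)$. Apply (B.10) to $|\bar f-(g-K_\eta g)|$ to conclude. $\square$

**Proof of Proposition 6.5.** Define
$$q_k=q+\epsilon(a_k-a)F=F-R_{a_k}F,\qquad\xi_i=\sum_{T_i\le k<T_{i+1}}q_k(X_k).$$
For $k\ge k_0$ we have $|a_k-a|\le3v$. Thus $|q_k|$ is bounded by the $\pi$-integrable function $|q|+3v|F|$, whose potential under $G$ is finite a.e.

For $t\ge k_0$, telescoping gives
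$$\sum_{j<n}R_{a_t}\cdots R_{a_{t+j-1}}q_{t+j}=F-R_{a_t}\cdots R_{a_{t+n-1}}F\qquad\pi\text{-a.e.}$$
The exceptional set can be chosen independently of $\{\mu_k\}$, because all these kernels are dominated by $R$. Since $|F|\le G|q|$, the last term is bounded in norm by $R^nG|q|$, which tends to zero a.e. By (B.7) and dominated convergence,
$$\mathbb E[\xi_i\mid\mathcal F_{T_i}]=F(X_{T_i}).\tag{B.11}$$

Let $\Gamma_i=\max_{T_i\le n\le T_{i+1}}|\sum_{T_i\le k<n}q_k(X_k)|$. Given $\mathcal F_{T_i}$, this variable is stochastically dominated by
$$\Gamma=\Xi_{\kappa_-}(f)+\sum_{j<\tau_{\kappa_-}}\big[v(\bar A|F|+3|F|)\big](\zeta_j)$$
under $\mathbf P_{X_{T_i}}$, where $\bar A=A/a$. Both $|F|$ and $\bar A|F|$ belong to $\mathbb L_p(\nu)$. By parts 2 and 3 of Proposition 5.1, $\mathbf E_\nu[\Gamma^p]<\infty$.

By (2.1), Lemma B.1 therefore applies to
$$\phi_k(z)=\mathbf E_z[\Psi(\Gamma/k^{1/p})]+\Psi(|F(z)|/k^{1/p}).$$
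Three applications of Lemma C.1, using (B.11) and (B.6), now give
$$\Gamma_m=o(T_m^{1/p}),\qquad\sum_{i=1}^m\{\xi_i-F(X_{T_i})\}=o(T_m^{1/p}),$$
$$\sum_{k<n}\{J_{k+1}F(X_{k+1})-\epsilon A_kF(X_k)\}=o(n^{1/p}).$$
For $T_m\le n<T_{m+1}$, these estimates combine to give
$$\sum_{k<n}q_k(X_k)=\sum_{i=1}^mF(X_{T_i})+o(n^{1/p})=\epsilon\sum_{k<n}A_kF(X_k)+o(n^{1/p}).$$
Substituting the definition of $q_k$ yields (6.1). $\square$

**Proof of Proposition 6.7.** We first show that, for a $[0,1]$-valued decreasing sequence,
$$\sum_k\nu(\phi_k)=\infty\quad\Longrightarrow\quad\sum_i\phi_{T_i}(X_{T_i})=\infty\quad\text{a.s.}\tag{B.12}$$
By (3.1), $A_k\phi_{k+1}\ge v\,\mu_k(u\phi_{k+1})$. By Proposition 6.4, $\sum_{2^j\le k<2^{j+1}}v(X_k)\sim2^j\pi(v)$. Using (B.4), we find $c>0$ such that, for large $j$,
$$\sum_{2^j\le k<2^{j+1}}A_k\phi_{k+1}(X_k)\ge c2^j\mu_{2^j}(u\phi_{2^{j+1}})\ge c\sum_{2^{j-1}\le l<2^j}\mu_l(u\phi_{4l}).$$
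The sum over $j$ diverges, by (R3) and (B.3). Now (B.6) and conditional Borel–Cantelli give (B.12). If $w$ is bounded, then $\nu$ is comparable to $\pi$, and (B.12) gives (R3) for $X$.

Suppose that $(\mathrm C_p)$ fails. Fix $t>0$, and put $\phi_k(z)=\mathbf P_z(\Xi_{\kappa_+}(f)>tk^{1/p})$. By Proposition 5.1(3), $\sum_k\nu(\phi_k)=\infty$. By (B.12), (B.7) and conditional Borel–Cantelli, there are a.s. infinitely many $i$ with
$$\max_{T_i\le n\le T_{i+1}}\Big|\sum_{T_i\le k<n}\bar f(X_k)\Big|>tT_i^{1/p}.$$
In view of (B.8), this implies $\limsup_nn^{-1/p}|\sum_{k<n}\bar f(X_k)|\ge t/2$. Let $t\to\infty$ through the integers. $\square$

## Appendix C: Standard technical results

Let $\{\mathcal H_i\}$ be a filtration, and let $z_i\ge0$ be $\mathcal H_{i+1}$-measurable. The conditional Borel–Cantelli lemma states that $\sum_iz_i<\infty$ a.s. on the event $\{\sum_i\mathbb E[z_i\mid\mathcal H_i]<\infty\}$. If the $z_i$ are uniformly bounded, the converse also holds. See [11, Chapter 2], which also contains the scalar form of the next lemma.

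**Lemma C.1.** *Let $\xi_i$ be $\mathbb H$-valued and $\mathcal H_{i+1}$-measurable. Let $0<t_i\uparrow\infty$, with $t_i$ $\mathcal H_i$-measurable. If $\sum_i\mathbb E[\Psi(|\xi_i|/t_i)\mid\mathcal H_i]<\infty$ a.s., then, almost surely,*
$$\xi_m=o(t_m),\qquad\sum_{i\le m}\{\xi_i-\mathbb E[\xi_i\mid\mathcal H_i]\}=o(t_m).$$

*Proof.* Conditional Borel–Cantelli gives $\sum_i\Psi(|\xi_i|/t_i)<\infty$, and hence the first claim.

For the second, split $\xi_i/t_i$ according to whether its norm exceeds one. The large parts vanish eventually, and their conditional means are absolutely summable. The centered small parts are bounded martingale differences with summable conditional second moments, so their series converges. Apply Kronecker's lemma. $\square$

**Lemma C.2.** *If $\delta_k=o(k^{1/p-1})$, $z_k\ge0$ and $\sum_{k<n}z_k=O(n)$, then $\sum_{k<n}\delta_kz_k=o(n^{1/p})$.*

*Proof.* The block $2^j\le k<2^{j+1}$ contributes $o(2^{j/p})$. Sum over $j\le\log_2n$. $\square$

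## Appendix D: A uniform strong law for the auxiliary process

**Proof of Proposition 6.6.** We combine bracketing with the dyadic argument of Rademacher and Menshov. For $n$ a power of two, let
$$\Delta_n(\varphi)=\max_{m\le n}\sup_{t\ge0}\Big|\sum_{i<m}\big\{(\varphi\mathbb I_{\{w>t\}})(Y_i)-\eta(\varphi\mathbb I_{\{w>t\}})\big\}\Big|.$$
Let $0\le\varphi\le\mathbb I_{B_j}$ and $s=n\eta(\varphi)$. We claim that
$$\mathbb E[\Delta_n(\varphi)]\le2s,\qquad\|\Delta_n(\varphi)\|_2\le M\sqrt s\,\log^2(2+s).\tag{D.1}$$
The first bound is immediate. For the second, let $N$ be the least power of two with $N\ge s\vee1$. Note that $N\le n$.

The functions $\varphi(\mathbb I_{\{w>t\}}+c\,\mathbb I_{\{w=t\}})$, with $t\in[0,\infty]$ and $c\in[0,1]$, are totally ordered pointwise. Their integrals fill $[0,\eta(\varphi)]$. Choose $0=\varphi_0\le\dots\le\varphi_N=\varphi$ among them, with $\eta(\varphi_l)=l\eta(\varphi)/N$. Divide time into $N$ equal blocks as well.

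The uncentered sums are monotone in time and in the function. Across one cell of this grid, their mean changes by at most $2s/N\le2\sqrt s$. So $\Delta_n(\varphi)$ exceeds the corresponding maximum over the grid by at most $2\sqrt s$.

There are $(1+\log_2N)^2$ shapes of dyadic rectangle in the grid. Each centered grid sum decomposes into increments over such rectangles, with at most one of each shape. By (6.2) and stationarity, the variances of all increments of a given shape add up to at most $Ms$. Their maximum thus has $\mathbb L_2$ norm at most $M\sqrt s$. Summing over the shapes proves (D.1).

It suffices to treat $0\le g\le\Lambda$. Put $\varphi^{(j)}=2^{-(j+1)/p}g\mathbb I_{B_j}$ and $c_j=2^j\eta(B_j)$. Then $0\le\varphi^{(j)}\le\mathbb I_{B_j}$ and $\sum_jc_j<\infty$. Write
$$2^{-l/p}\Delta_{2^l}(g)\le2\sum_j2^{(j-l)/p}\Delta_{2^l}(\varphi^{(j)})=\Theta_l+\Theta_l',$$
where $\Theta_l$ contains the terms with $j\le l$. By (D.1), with $s\le2^{l-j}c_j$,
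$$\|\Theta_l\|_2\le M\sum_{j\le l}2^{-(l-j)(1/p-1/2)}(1+l-j)^2\sqrt{c_j},$$
$$\mathbb E[\Theta_l']\le4\sum_{j>l}2^{-(j-l)(1-1/p)}c_j.$$
Since $1<p<2$, Young's convolution inequality gives $\sum_l\mathbb E[\Theta_l^2+\Theta_l']<\infty$. Hence $\Delta_{2^l}(g)=o(2^{l/p})$ a.s., which proves the proposition. $\square$

## Appendix E: Drift conditions and several levels

**Proof of Theorem 6.2.** Put $p=1/r$, $\mu_k=S_k^Y$ and $\lambda_1=(1-\epsilon)\lambda+\epsilon<1$. By (A3)(i) and Jensen's inequality,
$$K_\mu V^r\le\lambda_1^rV^r+\{b+\mu(V)\}^r.\tag{E.1}$$
We use Harris' theorem in the following form [10]. A geometric drift inequality, together with a one-step minorization on every sublevel set of the drift function, implies geometric convergence to a unique invariant law in the associated weighted norm. Applied to $K_\eta$ and $V^r$, it shows that $F=\sum_jK_\eta^j\bar f$ belongs to $\mathscr L_{V^r}$. This function solves $F-K_\eta F=\bar f$ everywhere.

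*Step 1: $GV\le MV$.* Take $R$ and $G$ as in Section B.1. We have $RV\le\lambda_1V+b$. Let $\gamma=(1-\lambda_1^2)/2$ and $d=2b/\gamma$. Since $\kappa_->0$, the minorization gives $\delta>0$ such that
$$R^21\le1-\epsilon(1-\epsilon)K\kappa_-\le1-\delta\quad\text{on }\{V\le d\}.$$
The function $\tilde V=V+2b/\delta$ therefore satisfies $R^2\tilde V\le\tilde V-\gamma V$. Thus $\sum_jR^{2j}V\le\tilde V/\gamma$, and $GV\le MV$.

*Step 2: the auxiliary chain.* Put $\psi_k=\Psi(V^r/k^r)$. By (2.1) and Step 1, $\sum_kG\psi_k\le MV$. We claim that, from every starting point $y$, almost surely,
$$\mu_k(u)\to\eta(u),\qquad\mu_k(V)\to\eta(V),\qquad\sum_k\mu_k(G\psi_k)<\infty,\qquad D_k(F)+D_k(1)=o(k^{r-1}).\tag{E.2}$$

First let $Y_0\sim\eta$. The first three statements follow from Birkhoff's theorem and by taking expectations. For the last, use Proposition 6.6 with $\Lambda=W^r$. If $0\le\varphi\le\mathbb I_{B_j}$, then $|\varphi|_W\le2^{-j}$, while $W<2^{j+1}$ on $B_j$. So (A3)(ii) gives
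$$|\operatorname{Cov}(\varphi(Y_0),\varphi(Y_k))|\le M\rho^k\eta(\varphi),$$
which implies (6.2).

Each statement in (E.2) holds for $(Y_i)_{i\ge0}$ whenever it holds for a shift $(Y_{m+i})_{i\ge0}$. For the third, this follows from (B.3) with $\phi_k=G\psi_k$, because the $\tilde\phi_i$ are finite and decreasing. Since $P^m(y,\cdot)\to\eta$ in total variation, the claim follows.

*Step 3: conclusion.* By (3.1) and (E.2), there is a finite $k_0$, determined by $Y$, such that $K_{\mu_k}(x,\cdot)\le R(x,\cdot)+\mu_k$ for all $x$ and all $k\ge k_0$. By induction,
$$\mathbb E[\psi_k(X_k)\mid\mathcal F_{k_0}]\le R^{k-k_0}\psi_k(X_{k_0})+\sum_{l=k_0}^{k-1}\mu_l(R^{k-1-l}\psi_k).$$
The sum over $k\ge k_0$ is at most $G\psi_{k_0}(X_{k_0})+\sum_l\mu_l(G\psi_l)$, which is finite. Lemma C.1 therefore applies to $g(X_{k+1})$ for any $g\in\mathscr L_{V^r}$, and it gives
$$\sum_{k<n}(g-K_{\mu_k}g)(X_k)=o(n^r).$$
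With $g=V^r$, this and (E.1) yield $\sum_{k<n}V^r(X_k)=O(n)$. With $g=F$, it yields
$$\sum_{k<n}\bar f(X_k)=\sum_{k<n}(K_{\mu_k}-K_\eta)F(X_k)+o(n^r).$$
The remaining sum is $o(n^r)$, by (B.2), (E.2) and Lemma C.2.

*Optimality.* Take $\eta=\pi$ and $K(x,\cdot)=P(x,\cdot)=\pi$. Let $V=W\ge1$ be integrable, with no finite moment of order greater than one. Then (A1) and (A3) hold. For $f=V^r$, the bound $\Xi_v(f)\ge|\bar f(\zeta_0)|$ shows that $(\mathrm C_{p'})$ fails for every $p'\in(1/r,2)$. Apply Theorem 6.1. $\square$

**Proof of Theorem 6.3.** We show by induction that every level satisfies (R1)–(R3), together with the following property, with respect to its own target.

**(R4)** For every separable Hilbert space $\mathbb H$ and every $g\in\mathbb L_p(\eta;\mathbb H)$, $S_n^Y(g)-\eta(g)=o(n^{1/p-1})$ a.s.

At level zero, (R1)–(R3) were checked in the proof of Theorem 6.1. The operator $P^k-\eta$ has norm at most $2$ on $\mathbb L_1(\eta;\mathbb H)$. On $\mathbb L_2(\eta;\mathbb H)$ it has the same norm as on $\mathbb L_2(\eta)$. By interpolation, $\hat g=\sum_k(P^k-\eta)g$ converges in $\mathbb L_p(\eta;\mathbb H)$. Under stationarity, (2.1) allows us to apply Lemma C.1 to $\hat g(Y_{k+1})$. Since $\hat g-P\hat g=g-\eta(g)$, this gives (R4).

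For the induction step, denote two successive levels by $Y$ and $X$, with targets $\eta$ and $\pi$. Propositions 6.4 and 6.7 give (R1)–(R3) for $X$. Since $w$ is bounded, $v$ is bounded away from zero. By Proposition 5.1(2) and the bound $\Xi_v(f)\ge|\bar f(\zeta_0)|$, condition $(\mathrm C_p)$ is equivalent to $f\in\mathbb L_p(\pi;\mathbb H)$. The divergent case of the theorem thus follows from Proposition 6.7.

Now let $f\in\mathbb L_p(\pi;\mathbb H)$, so that (6.1) holds with $F\in\mathbb L_p(\pi;\mathbb H)$. For $\theta\in(0,1)$, write
$$\alpha(x,y)=\int_0^\infty\frac{t^{1/2-\theta}\,\mathbb I_{\{t<w(x)\}}}{w(x)}\,\chi_\theta(y)(t)\,\mathrm dt,\qquad\chi_\theta(y)(t)=t^{\theta-1/2}\,\mathbb I_{\{t<w(y)\}}.$$
The norms of the two factors in $\mathbb L_2(\mathrm dt)$ are constant multiples of $w(x)^{-\theta}$ and $w(y)^\theta$. The Cauchy–Schwarz inequality gives
$$|(A_k-A)F|\le Mw^{-1/p}\,\big\|(\mu_k-\eta)(\chi_{1/p}F)\big\|_{\mathbb L_2(\mathrm dt;\mathbb H)},$$
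$$|(a_k-a)F|\le M|F|w^{1/p-1}\,\big\|(\mu_k-\eta)(\chi_{1-1/p})\big\|_{\mathbb L_2(\mathrm dt)}.$$
The function $\chi_{1/p}F$ has a finite $p$th moment under $\eta$, because $\eta(w|F|^p)<\infty$. The function $\chi_{1-1/p}$ is bounded in norm. By (R4) for $Y$, both norms above are $o(k^{1/p-1})$.

Since $\pi(1/w)=1$, Hölder's inequality shows that $w^{-1/p}$ and $|F|w^{1/p-1}$ are $\pi$-integrable. Proposition 6.4 and Lemma C.2 then show that the right side of (6.1) is $o(n^{1/p})$. This is (R4) for $X$. $\square$

## Appendix F: Verifying the moment condition

**Proof of Proposition 7.1.** The two conditions together are equivalent to $\pi(v^{1-p}|\bar f|^p)<\infty$. They imply $(\mathrm C_p)$ by Proposition 5.1(2), with $\kappa=v$ and $g=|\bar f|/v$.

Conversely, take $K=I$. Under $\mathbf P_z$ we have $\Xi_v(f)=\tau_v|\bar f(z)|$ and $\mathbf E_z[\tau_v]=1/\{\epsilon v(z)\}$. Jensen's inequality gives $\mathbf E_\nu[\Xi_v(f)^p]\ge\epsilon^{-p}\pi(v^{1-p}|\bar f|^p)$. $\square$

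**Proof of Proposition 7.2.** The path before $\tau_v$ consists of holding periods, each ended by killing or by a fresh draw from $s\pi/\pi(s)$. A period at $x$ has geometric length with parameter $\varrho(x)=(1-\epsilon)s(x)+\epsilon v(x)$. Its contribution to the sum of $\bar f$ has $p$th absolute moment between $|\bar f(x)|^p\varrho(x)^{-p}$ and twice that value.

The first period starts from $v\pi$. For $l\ge2$, the $l$th period occurs with a positive probability that decays geometrically in $l$. Given that it occurs, it starts from $s\pi/\pi(s)$.

Each absolute contribution is at most $2\Xi_v(f)$, and their sum is at least $\Xi_v(f)$. By Minkowski's inequality, $(\mathrm C_p)$ is therefore equivalent to $\pi((v+s)|\bar f|^p\varrho^{-p})<\infty$. Since $\varrho$ is comparable to $s+v$, the result follows. $\square$
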